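# AN EXPONENTIAL LOWER BOUND FOR THE EXTENDED MULTIPLICATIVE PENALTY FUNCTION METHOD

Claude

*Autonomous unpublished manuscript*

*Abstract* Imai (1987) extended the multiplicative penalty function method to linear programming problems with unknown optimum value. The extended algorithm reads dual solutions off a basis form of the problem and combines the latest $p$ of them into a lower bound. The original method is polynomial, and we show that the extension is not. For every fixed $p$, we construct problems with $p+5$ variables and $O(p^2)$ constraints, together with a starting point and an initial lower bound, on which the algorithm needs $2^{\Omega(L)}$ iterations in exact arithmetic, where $L$ is the input length. The problems can be taken nondegenerate, and the basis can be either that of the canonical form or the greedy basis used by Imai. An upper bound of $2^{O(L)}$ iterations is also proved. Finally, if small improvements of the lower bound are rejected, $O(mL\log L)$ iterations are shown to suffice for $m$ constraints.

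## Introduction

Soon after Karmarkar's algorithm [6] appeared, Iri and Imai [5] proposed to solve a linear programming problem by applying the Newton method, with exact line search, to a convex multiplicative penalty function. When the optimum value is known, their method is polynomial. See Iri [4], and Sturm and Zhang [11], who prove a bound of $O(mL)$ iterations for $m$ constraints and input length $L$.

When the optimum value is unknown, it is replaced by a lower bound which is raised during the computation. Todd and Burrell [12] did this for Karmarkar's algorithm without losing polynomiality. Imai [3] did it for the multiplicative penalty function, with a different way of producing dual solutions. The nonbasic dual variables are set proportional to the reciprocals of the slacks, the basic ones are solved for, and the dual objective is maximized over the feasible affine combinations of the latest $p$ solutions. Imai argued that the bounds converge, and observed about $3\sqrt n$ iterations on random problems with $n$ variables and $p=5$. We are not aware of any earlier worst-case analysis of this algorithm.

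In this paper, we shall show that, for every fixed $p$, its worst-case number of iterations is $2^{\Theta(L)}$. The lower bound holds with the numbers of variables and constraints fixed (Theorem 4.1). It is unaffected by the optional rescaling of dual solutions in [3] and by the stopping test for an optimum basis (Theorem 5.1). Hence the convergence claim of [3] cannot be strengthened to any subexponential bound.

Earlier lower bounds for related methods are of a different kind. Those of Powell [10] for Karmarkar's algorithm, and of Todd and Ye [13] for long-step primal-dual algorithms, are polynomial in the size of the problem. Those of Allamigeon, Benchimol, Gaubert and Joswig [1] and their successors [2, 7] for path-following methods are exponential in the dimension, but use coefficients of exponential length, so that they exclude only strong polynomiality. Our bound is exponential in the input length itself. Closer in spirit is Mascarenhas's example [8], in which the affine scaling algorithm is trapped in a recurring pattern of steps.

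The mechanism is as follows. A small rise of the lower bound moves the minimum of the penalty function slightly, and the next Newton step misses the new minimum by a much smaller amount. An ill-conditioned basis magnifies this error in the dual solution. We arrange that the magnified error is a prescribed polynomial in the size of the last rise. With a suitable polynomial, each small rise causes another one, and the sizes settle on a stable cycle. This explanation suggests a remedy: if small rises are rejected, the algorithm becomes polynomial (Theorem 6.2).

In our examples $p$ is fixed before the problem is chosen, and the starting point and the initial bound are part of the input. The behaviour persists under perturbations of all the data, but only of size $2^{-\Theta(L)}$. The results therefore do not conflict with the experiments in [3].

## 1. The Extended Multiplicative Penalty Function Method

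In this section we fix the notation and state the algorithm of [3]. Consider the problem

$$
\text{minimize } \boldsymbol c\cdot x\quad\text{s.t.}\quad a^i(x)\equiv \boldsymbol a^i\cdot x-a^i_0\ge 0\quad(i=1,\dots,m) \tag{P}
$$

in $\mathbf R^n$, with feasible region $X$ and optimum value $\hat c_0$. Its dual maximizes $b(y)\equiv\sum_i a^i_0y_i$ subject to $\sum_i y_i\boldsymbol a^i=\boldsymbol c$ and $y\ge0$.

An *instance* consists of (P), a point $x^{(0)}$ with all $a^i(x^{(0)})>0$, and a number $c_0^{(0)}<\hat c_0$. As in [3], we require that the optimum set be nonempty, bounded and different from $X$, and that some constraint be inactive at a basic optimum solution.

For an interior point $x$ and $c_0\le\hat c_0$, put

$$
c(x,c_0)=\boldsymbol c\cdot x-c_0,\qquad \mu=\frac{c(x,c_0)}{m+1},\qquad F(x,c_0)=\frac{c(x,c_0)^{m+1}}{\prod_i a^i(x)},
$$

$$
\eta=\nabla\log F=\frac{\boldsymbol c}{\mu}-\sum_i\frac{\boldsymbol a^i}{a^i(x)},\qquad H=\frac{\nabla^2F}{F}=\nabla^2\log F+\eta\eta^{\mathrm T}. \tag{1.1}
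$$

The matrix $H$ is positive definite, so $F$ is strictly convex in $x$ [3, Lemma 1.1].

A *basis* is a set $B$ of $n$ indices whose vectors $\boldsymbol a^i$ are independent. Define $z$ and $y$ by

$$
\sum_{i\in B}z_i\boldsymbol a^i=\eta,\qquad z_i=0\ \ (i\notin B),\qquad y_i=\mu\Big(\frac1{a^i(x)}+z_i\Big). \tag{1.2}
$$

When (P) is written in the basis form for $B$, this $y$ is the vector of [3, Theorem 2.4]. By (1.1), $\sum_i y_i\boldsymbol a^i=\boldsymbol c$, and hence

$$
b(y)=\boldsymbol c\cdot x-\sum_i y_ia^i(x)=c_0+\mu\Big(1-\sum_{i\in B}z_ia^i(x)\Big). \tag{1.3}
$$

We say that the *test succeeds* at $(x,c_0)$ if $y\ge0$. Let $\bar y$ be the solution of $\sum_i\bar y_i\boldsymbol a^i=\boldsymbol c$ which vanishes outside $B$. By *rescaling* $y$, we mean replacing it by a nonnegative vector $ty+(1-t)\bar y$ with the largest value of $b$. This is the second part of [3, Theorem 2.4].

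**Algorithm E** ([3, section 3]). Start with $c_0=c_0^{(0)}$. For $\nu=0,1,\dots$, as long as $c(x^{(\nu)},c_0)\ge\epsilon$, perform the following iteration.

1° While the test succeeds at $(x^{(\nu)},c_0)$, do the following. Record $y$, optionally after rescaling it. Let $c_0'$ be the maximum of $b$ over the nonnegative vectors in the affine hull of the latest $p$ recorded solutions (all of them, if there are fewer). Set $c_0:=\max\{c_0,c_0'\}$.

2° Solve $H\xi=-\eta$, and let $x^{(\nu+1)}$ minimize $F(\cdot,c_0)$ on the ray from $x^{(\nu)}$ in the direction $\xi$.

The update of $c_0$ is printed with "min" in [3]. This is a misprint, since the bound could then never rise. As permitted in [3], the loop in 1° may be cut off after any positive number of passes, and we assume that it makes finitely many. If the line search reaches an optimum solution on the boundary, the algorithm stops. All arithmetic is exact.

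For a given $B$, the algorithm is invariant under affine changes of variables and positive scalings of the constraints. We denote by $L$ the number of bits in a rational instance together with the tolerance $\epsilon$.

## 2. The Newton Method for a Triangular System of Equations

In this section we construct a system of equations whose residuals, after a Newton step, are prescribed polynomials in the last change of a parameter.

The unknown is $u=(u_0,u_1,\dots,u_{p+4})$. Put $J_1=\{2,3,4\}$ and $J_2=\{5,\dots,p+4\}$. Let $P_1,\dots,P_p$ be polynomials in one variable which vanish to order at least three at $0$. Put

$$
\rho_\kappa=u_1^\kappa-u_\kappa\quad(\kappa\in J_1),\qquad Q=3\rho_2\rho_4-2\rho_3^2 .
$$

For a real parameter $v$, define the polynomials

$$
f_0=0,\qquad f_1=v,\qquad f_\kappa=u_1^\kappa\quad(\kappa\in J_1),
$$

$$
f_{4+i}=P_i(\rho_2)+(Q-\rho_2^3)\,\frac{\rho_2P_i'(\rho_2)-P_i(\rho_2)}{\rho_2^3}\qquad(i=1,\dots,p). \tag{2.1}
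$$

The Jacobian matrix of the system $u-f(u)=0$ is triangular with unit diagonal. Its Newton map $\Phi_v$ is therefore a polynomial map, and $u^+=\Phi_v(u)$ is determined by

$$
u^+_\kappa=f_\kappa(u)+\nabla f_\kappa(u)\cdot(u^+-u). \tag{2.2}
$$

Put

$$
T(s,v)=(0,\ v,\ 2sv-s^2,\ 3s^2v-2s^3,\ 4s^3v-3s^4,\ 0,\dots,0).
$$

**Lemma 2.1.** For all $u$ and all real $r,s,v$,

$$
\Phi_v(\Phi_s(\Phi_r(u)))=T(s,v),\qquad f_{4+i}(T(s,v))=P_i((v-s)^2).
$$

**Proof:** At $T(s,v)$, with $\Delta=v-s$, we have

$$
\rho_2=\Delta^2,\qquad\rho_3=\Delta^2(3s+\Delta),\qquad\rho_4=\Delta^2(6s^2+4s\Delta+\Delta^2).
$$

Hence $Q=\Delta^6=\rho_2^3$, which gives the second identity.

By (2.2), if a point has $u_1=s$, then its image under $\Phi_v$ agrees with $T(s,v)$ in coordinates $0,\dots,4$. Thus, in these coordinates, $u'=\Phi_s(\Phi_r(u))$ agrees with $T(r,s)$, and $\Phi_v(u')$ agrees with $T(s,v)$. In particular $Q=\rho_2^3$ at $u'$.

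Differentiate at $u'$ in the direction $\Phi_v(u')-u'$. By (2.2), the derivative of each $\rho_\kappa$ is $-\rho_\kappa$. That of $Q-\rho_2^3$ is therefore $-2Q+3\rho_2^3=\rho_2^3$, and that of $f_{4+i}$ is

$$
-\rho_2P_i'(\rho_2)+\big(\rho_2P_i'(\rho_2)-P_i(\rho_2)\big)=-f_{4+i}(u').
$$

By (2.2), coordinate $4+i$ of $\Phi_v(u')$ is zero. □

## 3. Realizing the System by a Linear Programming Problem

In this section we construct a problem on which step 2° imitates $\Phi_v$, with $v$ determined by the lower bound, and on which the residuals of the system appear in the dual solution (1.2).

Fix $p\ge1$, and put

$$
n=p+5,\qquad D=4p+3,\qquad m=3(4p+15)+18(2D+1)(D+1).
$$

For integers $N$ and $K$, let

$$
h=N^{-2},\qquad\delta=h^K.
$$

In sections 3 to 5, constants in $O(\cdot)$ depend only on $p$. We write $O^*(t)$ for a quantity bounded in absolute value by $h^{-C}t$, where $C$ depends on $p$ but not on $K$ or $N$. Only finitely many such exponents occur. We may therefore fix $K=K(p)$ so large that every quantity $O^*(\delta)$ below is at most $h^2$, and then take $N$ sufficiently large.

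**The polynomials.** For $j\in\{1,\dots,p\}$, let $j^+=j+1$ if $j<p$, and let $p^+=1$. Define $\zeta^j\in\mathbf R^p$ by

$$
\zeta^j_i=h-1\quad(i\ne j),\qquad 2\sum_{i=1}^p\zeta^j_i=1-(m+1)j^+h. \tag{3.1}
$$

Then $1+\zeta^j_j=p+\frac12+O(h)$.

By Hermite interpolation, there is a polynomial $Z_i(s)$ of degree less than $D$, divisible by $s^3$, such that $(s-j^2)^4$ divides $Z_i(s)-\zeta^j_i$ for every $j$. Its coefficients are $O(1)$. With $W(s)=s^3\prod_{j=1}^p(s-j^2)^4$, put

$$
P_i(t)=Z_i(t/h^2)+\frac{\zeta^p_i-Z_i(h^{-2})}{W(h^{-2})}\,W(t/h^2).
$$

The fraction is $O(1)$ because $\deg Z_i<\deg W=D$. Hence $P_i$ has coefficients $O^*(1)$. Since $N^{-4}=h^2$, we also have

$$
P_i(1)=\zeta^p_i,\qquad P_i(\Delta^2)=\zeta^j_i+O(h^2)\quad\text{if }\Big|\frac{\Delta}{jh}-1\Big|\le\frac{3p}N. \tag{3.2}
$$

We use these polynomials in (2.1). For $\kappa\in J_r$, write $f_\kappa=\sum_\alpha f_{\kappa\alpha}u^\alpha$, where $\alpha$ is a multi-index for $(u_1,\dots,u_4)$. The exponents lie in $\Gamma_r$, where

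$$
\Gamma_1=\{0,\dots,4\}\times\{0\}^3,\qquad\Gamma_2=\{0,\dots,2D\}\times\{0,\dots,D\}\times\{0,1,2\}\times\{0,1\}.
$$

The total degree is at most $4$ for $r=1$, and at most $2D$ for $r=2$.

**The problem.** Put $\tau_1=\delta^6$, $\tau_2=\delta^{62}$ and $\sigma=\tau_2^{2D+1}$. The variables $x_0,\dots,x_{p+4}$ are related to $u$ by $x_\kappa=\sigma_\kappa u_\kappa$, where

$$
\sigma_1=\delta^2,\qquad\sigma_\kappa=\tau_1^5=\delta^{30}\quad(\kappa\in J_1),\qquad\sigma_\kappa=\sigma\quad(\kappa\in J_2\cup\{0\}).
$$

Take the following list of linear forms in $x_1,\dots,x_{p+4}$:

(a) $\pm x_\kappa$ for $\kappa=1,\dots,p+4$;

(b) $\pm\delta^3x_1$, and $\pm6\sigma x_\kappa$ for $\kappa\in J_2$;

(c) for $r=1,2$ and $\beta\in\Gamma_r$,

$$
\ell_{r\beta}=\tau_r\sum_{j=1}^4\beta_j\frac{x_j}{\sigma_j}+\sum_{\kappa\in J_r}w_{\kappa\beta}x_\kappa,\qquad
w_{\kappa\beta}=2\sigma_\kappa(-1)^{|\beta|}\sum_\alpha\binom\alpha\beta\frac{f_{\kappa\alpha}}{|\alpha|!\,\tau_r^{|\alpha|}}.
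$$

The bounds on the degrees give $w_{\kappa\beta}=O^*(\tau_r)$.

Give the weight $\gamma_\ell=-1$ to the two forms $\pm\delta^3x_1$. Give the weight $1$ to the forms $x_\kappa$ $(\kappa\in J_1)$ and $-6\sigma x_\kappa$ $(\kappa\in J_2)$, and the weight $1/2$ to all others. The problem is

$$
\text{minimize }-x_1\quad\text{s.t.}\quad 1+\ell(x)+k\gamma_\ell x_0\ge0\quad(\ell\text{ in the list},\ k\in\{3,-1,-2\}). \tag{P$_N$}
$$

It has $n$ variables and $m$ constraints. We parametrize the lower bound by

$$
c_0=-\frac{m+1}{6\delta^2v}, \tag{3.3}
$$

and start from $x^{(0)}=0$ and $v=1$. These data have $O(\log N)$ bits in total.

Let $B$ consist of the $n$ constraints with $k=3$ and $|\gamma_\ell|=1$. We label them $+,-,2,\dots,p+4$. In terms of the unit vectors $e_\kappa$, their normals are

$$
-3e_0\pm\delta^3e_1,\qquad 3e_0+e_\kappa\ \ (\kappa\in J_1),\qquad 3e_0-6\sigma e_\kappa\ \ (\kappa\in J_2). \tag{3.4}
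$$

The matrix of these vectors has an inverse of norm $O(1/\sigma)$.

We call data *admissible* if each entry of $\boldsymbol a^i,a^i_0,\boldsymbol c,x^{(0)},c_0^{(0)}$ differs by at most $\sigma^2$ from the value just given. Everything below is proved for all admissible data. For such data $B$ remains a basis, and the perturbation of its matrix changes the solution of a linear system by a relative amount $O(\sigma)$ in norm.

**Lemma 3.1.** Admissible data form an instance, and $\hat c_0=-1+O(\sigma^2)$.

**Proof:** In (P$_N$), averaging the three constraints of a form gives $1+\ell\ge0$, so $|x_\kappa|\le1$ for $\kappa\ge1$. Adding the constraints of $x_1$ and $-x_1$ with the same $k$ gives $2+kx_0\ge0$, so $|x_0|\le1$. The point $e_1$ is feasible.

After perturbation, every feasible point therefore satisfies $\|x\|_\infty\le1+O(\sigma^2)(1+\|x\|_\infty)$, and some point $(1-O(\sigma^2))e_1$ is feasible. This gives boundedness and the value of $\hat c_0$. The point $x^{(0)}$ is interior and not optimum, and $c_0^{(0)}<\hat c_0$. Finally, the slacks of the six constraints of $\pm x_1$ sum to $6+O(\sigma^2)$ on $X$, so they are never all zero. □

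Put $\Omega_0=14\sum_\ell\gamma_\ell^2$, and define the scaled gradient $G$ by

$$
G_0=\frac{\eta_0}{\Omega_0\sigma},\qquad G_\kappa=\frac{\eta_\kappa}{6\sigma_\kappa}\quad(\kappa\ge1).
$$

**Lemma 3.2.** If $u=O^*(1)$ and $1/2\le v\le2$, then every slack is $1+O^*(\delta^2)$, and

$$
G(u)=u-f(u)+O^*(\delta^2).
$$

The first derivatives of the error term with respect to $u$ are also $O^*(\delta^2)$.

**Proof:** The statement on the slacks follows from $x=O^*(\delta^2)$. Perturbing the problem changes $\eta$ by $O^*(\sigma^2)$, and so changes $G$ by $O^*(\sigma)$. It thus suffices to treat (P$_N$).

The three values of $k$ have sum $0$ and sum of squares $14$. Hence $\eta_0=\Omega_0x_0(1+O^*(\delta^2))$, which is the assertion for $G_0$. For $\kappa\ge1$, the same cancellation gives

$$
G_\kappa=\frac{c_\kappa}{6\sigma_\kappa\mu}-\frac1{2\sigma_\kappa}\sum_\ell\frac{\partial\ell/\partial x_\kappa}{1+\ell}+O^*(\sigma).
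$$

By (3.3), the first term is $-v+O^*(\delta^4)$ for $\kappa=1$, and it is zero otherwise. The forms (a) contribute $u_\kappa/(1-x_\kappa^2)=u_\kappa+O^*(\delta^4)$. The forms (b) contribute $O^*(\delta^6)$.

A form $\ell_{r\beta}$ contributes in two ways. Its coefficient $\tau_r\beta_j/\sigma_j$ adds $O(\tau_r\beta_j/\sigma_j^2)=O(\delta^2)$ to $G_j$. The coefficients $w_{\kappa\beta}$ together add to $G_\kappa$, for $\kappa\in J_r$, the amount

$$
-\frac1{2\sigma_\kappa}\sum_{\beta\in\Gamma_r}\frac{w_{\kappa\beta}}{1+\ell_{r\beta}}
=-\frac1{2\sigma_\kappa}\sum_{\beta\in\Gamma_r}\frac{w_{\kappa\beta}}{1+\beta\cdot Y}+O^*(\tau_r^2), \tag{3.5}
$$

where $Y=\tau_r(u_1,\dots,u_4)$. Here we have used that $\sigma_\kappa$ is constant on $J_r$. Now

$$
\sum_{\beta\le\alpha}(-1)^{|\beta|}\binom\alpha\beta\frac1{1+\beta\cdot Y}=|\alpha|!\,Y^\alpha+O(\|Y\|^{|\alpha|+1}).
$$

To see this, expand in powers of $-\beta\cdot Y$. The alternating sum annihilates every monomial in $\beta$ of degree at most $|\alpha|$ except $\beta^\alpha$, which it sends to $(-1)^{|\alpha|}\alpha!$. By the definition of $w_{\kappa\beta}$, (3.5) therefore equals $-f_\kappa(u)+O^*(\tau_r)$.

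All these estimates hold also for complex $u=O^*(1)$, so Cauchy's inequality gives the bound on the derivatives. □

**Lemma 3.3.** If $\|u\|_\infty\le100$ and $1/2\le v\le2$, then step 2° takes $u$ to $\Phi_v(u)+O^*(\delta^2)$.

**Proof:** At every point with scaled coordinates $O^*(1)$,

$$
\nabla^2\log F=\sum_i\frac{\boldsymbol a^i(\boldsymbol a^i)^{\mathrm T}}{a^i(x)^2}-\frac{\boldsymbol c\boldsymbol c^{\mathrm T}}{(m+1)\mu^2}=\operatorname{diag}(\Omega_0,6,\dots,6)+O^*(\delta^2). \tag{3.6}
$$

This matrix is positive definite. By (1.1), the direction in 2° is then a positive multiple of $\xi=-(\nabla^2\log F)^{-1}\eta$. In scaled coordinates, $\xi$ is the Newton step for the system $G=0$. The Jacobian matrix of $u-f(u)$ and its inverse are $O^*(1)$. By Lemma 3.2, this step is thus $\Phi_v(u)-u+O^*(\delta^2)$, which is $O^*(1)$.

If $\xi=0$, we are done. Otherwise let $g(t)=\log F(x+t\xi,c_0)$. Then $g'(0)=-g''(0)$, and (3.6) gives $g''(t)=g''(0)(1+O^*(\delta^2))$ for $0\le t\le2$. So $g'$ vanishes at some $t=1+O^*(\delta^2)$. Since $F$ is strictly convex, this is the result of the line search. □

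**Lemma 3.4.** If $\|u\|_\infty\le100$ and $1/2\le v\le2$, then the vector $z$ in (1.2) satisfies

$$
z_\kappa=O^*(\delta^2)\ \ (\kappa\in J_1),\qquad z_\kappa=f_\kappa(u)-u_\kappa+O^*(\delta^2)\ \ (\kappa\in J_2),
$$

$$
z_\pm=\frac12\sum_{\kappa\in J_2}z_\kappa\pm\frac{3(u_1-v)}\delta+O^*(\delta).
$$

In particular, the test fails if $v-u_1\ge h/2$.

**Proof:** With the normals (3.4), the equations for $z$ read

$$
z_\kappa=6\delta^{30}G_\kappa\ \ (\kappa\in J_1),\qquad z_\kappa=-G_\kappa\ \ (\kappa\in J_2),
$$

$$
z_+-z_-=\frac{6G_1}{\delta},\qquad z_++z_-=\sum_{\kappa\ge2}z_\kappa-\frac{\Omega_0\sigma G_0}3.
$$

Perturbing the normals changes $z$ by $O^*(\sigma/\delta)$. The formulas now follow from Lemma 3.2.

If $v-u_1\ge h/2$, then $\delta z_+\le-3h/2+O^*(\delta)\le-h$. Hence $z_+<-2$, and $y_+<0$. □

## 4. An Exponential Lower Bound

In this section we follow Algorithm E through its first $N$ iterations.

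**Theorem 4.1.** Fix $p\ge1$, and let $N$ be sufficiently large. Apply Algorithm E to any admissible data, with the basis $B$, the parameter $p$ and a tolerance $\epsilon\le1/2$, with or without rescaling. Then it performs more than $N$ iterations, and

$$
\|x^{(\nu)}\|=O(\delta^2),\qquad \boldsymbol c\cdot x^{(\nu)}-\hat c_0\ge\tfrac12\qquad(0\le\nu\le N).
$$

In particular, for (P$_N$) and any such tolerance with $O(\log N)$ bits, the number of iterations is $2^{\Omega(L)}$.

**Proof:** Let $u^{(\nu)}$ be the scaled iterates. For $\nu\ge1$, let $v_\nu$ be the value of $v$ in the step 2° which produces $x^{(\nu)}$. Put $v_0=v_{-1}=0$ and $\Delta_\nu=v_\nu-v_{\nu-1}$. Let $j(\nu)\in\{1,\dots,p\}$ be congruent to $\nu-1$ modulo $p$.

At the start $u^{(0)}=O(\sigma)$ and $v=1+O(\sigma^2)$, so the test fails by Lemma 3.4. Hence $\Delta_1=v_1=1+O(\sigma^2)$. We prove by induction on $\nu=1,\dots,N$ that step 1° at $x^{(\nu)}$ records exactly one solution $y^{(\nu)}$, and that

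$$
\Big|\frac{\Delta_{\nu+1}}{j(\nu+1)h}-1\Big|\le\frac{3p}N. \tag{4.1}
$$

Assume this for the indices below $\nu$. The constants in what follows depend only on the explicit bound (4.1), so they are uniform in $\nu$. Summing the increments gives

$$
1-O(\sigma^2)\le v_k\le1+2p/N\qquad(1\le k\le\nu). \tag{4.2}
$$

*The iterate.* Put $u^{(-1)}=u^{(-2)}=0$. Since $\Phi_0(0)=0$, the relation

$$
u^{(k)}=\Phi_{v_k}(u^{(k-1)})+O^*(\delta^2)
$$

holds for $k=-1,0$. For $1\le k\le\nu$, it follows from Lemma 3.3 provided that $\|u^{(k-1)}\|_\infty\le100$. The maps $\Phi_v$ have Lipschitz constants $O^*(1)$ on regions of size $O^*(1)$. So three consecutive relations and Lemma 2.1 give

$$
u^{(k)}=T(v_{k-1},v_k)+O^*(\delta^2). \tag{4.3}
$$

This in turn gives $\|u^{(k)}\|_\infty\le100$. Hence (4.3) holds successively for $k=1,\dots,\nu$, and the errors do not accumulate.

*The dual solution.* Write $j=j(\nu)$, and let $c_0$ and $\mu$ have their values on entering step 1° at $x^{(\nu)}$. Thus $v=v_\nu$, and $(m+1)\mu=|c_0|(1+O(\delta^4))$. By (4.3), Lemmas 2.1 and 3.4, and (3.2),

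$$
z_{4+i}=\zeta^j_i+O(h^2),\qquad z_\kappa=O(h^2)\ \ (\kappa\in J_1),\qquad z_\pm=\frac12\sum_i\zeta^j_i+O(h^2).
$$

For $\nu=1$, we have used the first identity of (3.2) and $j(1)=p$. By (3.1), every $z_i$ is at least $-1+h-O(h^2)$. Since the slacks are $1+O(\delta^2)$, the test succeeds. Moreover (1.2), (1.3) and (3.1) give

$$
b(y)=c_0\big(1-j^+h+O(h^2)\big),\qquad
\frac{y_{4+i}}\mu=\begin{cases}p+\frac12+O(h)&(i=j),\\ O(h)&(i\ne j).\end{cases} \tag{4.4}
$$

*Rescaling.* By (3.4), $\bar y_\pm=\mp1/(2\delta^3)+O(\sigma/\delta^3)$. The other components of $\bar y$, and also $b(\bar y)$, are $O(\sigma/\delta^3)$. On the other hand, $y_\pm=O(\mu)=O(\delta^{-2})$.

Suppose that $ty+(1-t)\bar y\ge0$. The nonbasic components give $t\ge0$, and the components $\pm$ give $|1-t|\le O(\delta)\,t$. So $t=1+O(\delta)$. Consequently (4.4) holds for the recorded solution $y^{(\nu)}$, whether it is rescaled or not.

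*The new bound.* Let $\sum_k\pi_ky^{(k)}\ge0$ and $\sum_k\pi_k=1$, where $\max\{1,\nu-p+1\}\le k\le\nu$. The numbers $j(k)$ in this range are distinct. The corresponding values of $\mu$ and $c_0$ agree with the present ones up to factors $1+O(h)$. By (4.4), component $4+j(k)$ of the combination gives

$$
(p+\tfrac12)\pi_k\ge-O(h)\|\pi\|_1.
$$

Let $\Pi=\sum_k\max\{0,-\pi_k\}$. Since $\|\pi\|_1=1+2\Pi$, we obtain $\Pi=O(h)$.

For $k<\nu$ in this range, we have $b(y^{(k)})\le c_0<b(y^{(\nu)})$ and $b(y^{(\nu)})-b(y^{(k)})=O(h)|c_0|$. Therefore

$$
\sum_k\pi_kb(y^{(k)})\le b(y^{(\nu)})+\Pi\cdot O(h)|c_0|=b(y^{(\nu)})+O(h^2)|c_0|.
$$

Since $y^{(\nu)}$ is itself one of the combinations, the new bound is $c_0'=c_0(1-j^+h+O(h^2))>c_0$. By (3.3), the new value $v'$ satisfies

$$
v'-v_\nu=v_\nu j^+h(1+O(h)). \tag{4.5}
$$

Now $v'-u_1^{(\nu)}\ge h/2$, so a repetition of the test fails by Lemma 3.4. The loop therefore ends with $v_{\nu+1}=v'$. Then (4.1) follows from (4.2) and (4.5), and the induction is complete.

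By (4.3), $\|x^{(\nu)}\|=O(\delta^2)$. Lemma 3.1 then gives $c(x^{(\nu)},c_0)\ge\boldsymbol c\cdot x^{(\nu)}-\hat c_0\ge1/2$, so the algorithm does not stop. For (P$_N$) we have $L=O(\log N)$. □

**Corollary 4.1.** The bound $2^{\Omega(L)}$ holds also for problems with neither primal nor dual degeneracy.

**Proof:** Multiply together all maximal minors of the matrix with rows $(\boldsymbol a^i,a^i_0)$ and of the matrix with rows $\boldsymbol a^1,\dots,\boldsymbol a^m,\boldsymbol c$. The product is a nonzero polynomial of degree $O(1)$ in the data. It is therefore nonzero at some point of a uniform grid of admissible data with $O(1)$ values per entry. That point has $O(\log N)$ bits and gives a nondegenerate problem. □

## 5. The Greedy Basis and the Canonical Form

In [3, section 5], a basis $I(x)$ is selected by scanning the constraints in nondecreasing order of $a^i(x)/\|\boldsymbol a^i\|$ and keeping each one that is independent of those already kept. We call it the *greedy basis*. The computation may be stopped as soon as $I(x^{(\nu)})$ is an optimum basis. The experiments in [3] use this stopping test, and take the dual solutions from the canonical form, in which the basis consists of the sign constraints on the variables. In this section we show that the lower bound covers these choices.

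**Theorem 5.1.** In the setting of Theorem 4.1, the following hold for $0\le\nu\le N$.

(i) $I(x^{(\nu)})=B$, and $B$ is not an optimum basis. Thus the run is unchanged if (1.2) always uses the current greedy basis.

(ii) There is an affine change of variables which puts the problem in canonical form with $B$ as its sign constraints, and for which the greedy basis at $x^{(\nu)}$, computed in the new variables, is not optimum. If the data have $O(\log N)$ bits, so do the transformed data.

**Proof:** An optimum dual solution $y$ has $\sum_iy_i\le2$, by Lemma 3.1 and $a^i_0=-1+O(\sigma^2)$. Apart from the six constraints of the forms $\pm x_1$, every constraint has an $x_1$-coefficient $O(\delta^3)$. Since $\sum_iy_i\boldsymbol a^i=\boldsymbol c$, every optimum basis contains one of these six.

(i) All slacks at $x^{(\nu)}$ are $1+O(\delta^2)$. Up to $O(\sigma^2)$, the normals in $B$ have norm at least $3$, and the others have norm at most $\sqrt5$. So the greedy basis is $B$, which contains none of the six.

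(ii) Take the variables $x'_i=\Lambda_ia^i(x)$ for $i\in B$, with $\Lambda_\pm=\delta^{-10}$ and $\Lambda_i=1$ otherwise. Absorb the constant term of the objective function in $c_0$. A normal $\sum_{i\in B}g_i\boldsymbol a^i$ becomes $(g_i/\Lambda_i)_{i\in B}$. By (3.4), the new normals of the six constraints have norm $O(\delta^7)$.

Now consider the constraints of the forms $\pm x_\kappa$ $(\kappa\ge2)$ and of the form

$$
\ell_{1,(4,0,0,0)}=4\delta^4x_1+\frac{\delta^6}{12}x_4 .
$$

By (3.4), their new normals have norm at least $\delta^6/13$, so they are scanned before the six. Their original normals span $\mathbf R^n$, since they have a maximal minor of order $\delta^4$, which survives the perturbation. The greedy basis is therefore complete before any of the six is reached. □

## 6. Upper Bounds and a Polynomial Modification

In this section we show that the exponent in Theorem 4.1 has the right order, and that the exponential behaviour is caused by accepting small improvements. The instance is now an arbitrary rational one, $p$ is arbitrary, and the basis may change from one test to the next. Constants in $O(\cdot)$ are absolute.

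For fixed $c_0$, put $q_0=1/c(x,c_0)$ and $q_i=a^i(x)/c(x,c_0)$. This projective transformation maps the interior of $X$ bijectively onto the positive part of an affine subspace of $\mathbf R^{m+1}$. There

$$
\varphi\equiv\log F=-\sum_{i=0}^m\log q_i
$$

is a self-concordant function. Let $\lambda$ be its Newton decrement, and put $\omega(t)=t-\log(1+t)$. We use the standard inequalities [9, Theorems 4.1.11–4.1.13]

$$
\varphi-\inf\varphi\ge\omega(\lambda),\qquad \varphi-\inf\varphi\le\omega(-\lambda)\quad\text{if }\lambda<1. \tag{6.1}
$$

The first part of the next lemma is a form of the descent estimate behind the polynomial bounds in [4, 11].

**Lemma 6.1.** Step 2° lowers $\varphi$ by at least $\omega(\lambda/(1+2\lambda))$. There is an absolute constant $\lambda_0\in(0,1/2)$ such that, if $\lambda\le\lambda_0$, the decrement after the step is at most $\lambda^{5/4}$.

**Proof:** We may assume $\lambda>0$. For a direction $\xi$, let $d_i$ be the derivative of $\log q_i$ along $\xi$, and let $S=\sum_{i=0}^md_i=-\eta\cdot\xi$. Then $\lambda=\max_\xi S/\|d\|$. From (1.1),

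$$
\xi^{\mathrm T}H\xi=\Big(\sum_{i=1}^md_i\Big)^2+\sum_{i=1}^md_i^2=\|d-Se_0\|^2 .
$$

So $(\xi^{\mathrm T}H\xi)^{1/2}$ and $\|d\|$ differ by at most $|S|$. The direction in 2° minimizes $(\xi^{\mathrm T}H\xi)^{1/2}/S$ among the directions with $S>0$. It therefore satisfies $\|d\|/S\le1/\lambda+2$.

For $0\le s<1/\|d\|$, the point $x+s\xi/(1+sd_0)$ is interior and has coordinates $q_i(1+sd_i)$. The decrease of $\varphi$ at that point is

$$
\sum_i\log(1+sd_i)\ge sS-\omega(-s\|d\|).
$$

The maximum of the right-hand side is $\omega(S/\|d\|)$, which proves the first part.

For small $\lambda$, (6.1) now shows that the new decrement $\lambda^+$ satisfies

$$
\omega(\lambda^+)\le\omega(-\lambda)-\omega\Big(\frac\lambda{1+2\lambda}\Big)=O(\lambda^3).
$$

Hence $\lambda^+=O(\lambda^{3/2})$, which proves the second part. □

**Lemma 6.2.** There is $M=2^{O(L)}$, with $M\ge1/\lambda_0$, such that the following hold at the start of every iteration.

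(i) $|\varphi|=O(mL)$.

(ii) If $\lambda\le1/M$, then the test succeeds for every basis, and $b(y)\ge c_0+\mu/2$.

**Proof:** The polyhedron $\{x\in X\mid\boldsymbol c\cdot x\le\hat c_0+1\}$ is bounded, because the optimum set is. So its points have norm at most $2^{O(L)}$. Contracting any $x\in X$ towards an optimum solution, we obtain

$$
a^i(x)\le2^{O(L)}(1+c(x,c_0)). \tag{6.2}
$$

Since $c(x,c_0)\ge\epsilon$, this gives $\varphi\ge-O(mL)$. Initially $\varphi\le O(mL)$, and neither step increases $\varphi$. This proves (i).

For (ii), put $r_0=1$, $r_i=a^i(x^{(0)})/a^i(x)$ and $\theta=c(x^{(0)},c_0)/c(x,c_0)$. In the direction $x^{(0)}-x$, we have $d_i=r_i-\theta$. Since $\lambda\le1/2$,

$$
\sum_{i=0}^m r_i-(m+1)\theta\le\frac12\Big(\sum_{i=0}^m r_i+(m+1)\theta\Big),
$$

that is, $\sum_ir_i\le3(m+1)\theta$. As $\theta\le2^{O(L)}$, every $1/a^i(x)$ is at most $2^{O(L)}$. As $r_0=1$, we also have $c(x,c_0)\le3(m+1)c(x^{(0)},c_0^{(0)})$, so every $a^i(x)$ is at most $2^{O(L)}$ by (6.2).

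It follows that $|\eta\cdot\xi|\le\lambda\|d\|\le2^{O(L)}\lambda\|\xi\|$ for every $\xi$. Cramer's rule then gives $\sum_{i\in B}|z_i|a^i(x)\le2^{O(L)}\lambda$, which is at most $1/2$ for a suitable $M$. Now (ii) follows from (1.2) and (1.3). □

Raising $c_0$ by at least $\mu/2$ multiplies $c(x,c_0)$ by at most $1-1/(2m+2)$, and so lowers $\varphi$ by at least $1/2$.

**Theorem 6.1.** Algorithm E stops within $2^{O(L)}$ iterations. Hence, for every fixed $p$, its worst-case number of iterations on inputs of length at most $L$ is $2^{\Theta(L)}$.

**Proof:** Consider $\lambda$ at the beginning of a step 2°. If $\lambda>1/M$, the step lowers $\varphi$ by $\Omega(M^{-2})$. Otherwise, by Lemma 6.1, the next iteration, if there is one, starts with $\lambda\le1/M$. By Lemma 6.2 (ii), it lowers $\varphi$ by at least $1/2$. So Lemma 6.2 (i) allows only $O(mLM^2)=2^{O(L)}$ iterations. The lower bound is Theorem 4.1. □

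**Theorem 6.2.** Modify step 1° so that $c_0'$ is accepted only if

$$
c_0'\ge c_0+\frac{c(x^{(\nu)},c_0)}{2(m+1)},
$$

and so that the loop is left otherwise. The modified algorithm stops within $O(mL\log L)$ iterations.

**Proof:** Lemmas 6.1 and 6.2 remain valid. An iteration which accepts a new bound, or which starts with $\lambda>\lambda_0$, lowers $\varphi$ by at least an absolute constant. There are thus $O(mL)$ such iterations.

In a run of consecutive iterations of the remaining kind, $c_0$ is constant, and each step replaces $\lambda$ by at most $\lambda^{5/4}$. Each of these iterations starts with $\lambda>1/M$, since otherwise Lemma 6.2 (ii) would give an acceptable bound. The run therefore has length $O(\log\log M)=O(\log L)$. □

In particular, with a tolerance $\epsilon\le1/2$ of $O(\log N)$ bits and $p$ fixed, Algorithm E needs more than $N$ iterations on (P$_N$), while the modified algorithm needs $O(\log N\log\log N)$.
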